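# Projected Least-Squares Process Tomography from a Single Swap Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the rank-dependent error bounds of Surawy-Stepney, Kahn, Kueng and Guţă for projected least-squares (PLS) quantum process tomography. The proof covers the Frobenius and trace norms, all four experimental scenarios, and both fixed and random settings, with the published constants. The four scenarios are replaced by one probability distribution, and their variance calculations by one identity involving swap operators. The only non-elementary input is the general Laplace-transform bound for sums of independent random matrices. For Pauli measurements on a $d$-dimensional channel of Kraus rank $r$, the argument also lowers the Frobenius sampling complexity from $rd^{3.17}/\epsilon^2$ to $rd^{2.91}/\epsilon^2$, up to logarithmic factors.

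## 1 Introduction

Quantum process tomography (QPT) reconstructs an unknown channel from measurements of its outputs. The oldest estimators invert Born's rule by linear algebra [3, 4], and their output is usually not a physical channel. Projecting onto the set of channels repairs this defect [5].

Surawy-Stepney, Kahn, Kueng and Guţă [1], extending work on state tomography [2], showed that a suitable projection also removes most of the statistical error when the channel has few Kraus operators. Their main theorem bounds the Frobenius and trace-norm errors of the resulting *projected least-squares* (PLS) estimator in four experimental scenarios. Most of their proof concerns the operator-norm error of the least-squares (LS) estimator, and proceeds one scenario at a time. The two ancilla-assisted cases are imported from [2]. The direct Pauli case is reduced to the first of these. The fourth case requires diagonalising the normal equations and expanding a variance term by term.

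Later work has unified parts of this analysis. Tensor-product formulas for single-shot estimators are familiar from classical shadows [6, 7, 8], and PLS has been adapted to the diamond distance [9] and to fidelity [10]. Two papers are closest to ours.

- Zambrano [11] treats direct QPT with random settings as state tomography of the Choi matrix. He allows time-dependent sources and projects in operator norm.
- Mättig-Vásquez, Delgado and Pereira [12] treat state tomography with arbitrary products of 2-designs. Their second-moment formula factorises over sites, which is exact only for product states. For correlated states, the usual route is to expand the second moment into the marginals on all subsets of sites [2, 13].

In this work we prove the whole of [1, Theorem 1] by one argument. We keep the outline of [1, 2], in which operator-norm concentration is followed by a deterministic low-rank estimate. The simplification lies in the first and longer part, and comes from two observations.

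1. *Only a uniformly chosen round matters.* Its record has a distribution of the same form in every scenario, whether the settings are cycled or sampled. This distribution determines both the LS formula and the tail bound. No quantity has to be computed or centred for an individual setting.
2. *The second moment need not be expanded.* Tested against a state, it is the expectation of a product of commuting positive operators $q\mathbb 1+(q-1)F$, where $F$ swaps two copies of a $q$-dimensional site. The inequality $F\le\mathbb 1$ then bounds the variance.

Writing second moments with local swaps is a standard device for randomised measurements [14]. Here it also lets us use trace preservation at no extra cost, which replaces the Pauli variance bound $9^k$ of [1, 11] by $(15/2)^k$ for a $k$-qubit channel. To our knowledge this rate is new for PLS. No result of [1] or [2] is assumed.

**Roadmap.** Section 2 fixes notation. Sections 3 and 4 describe the experiments and the estimators, and Section 5 states the error bounds. Appendices A–D contain the proof. Appendix E extends it to the one-step projection.

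## 2 Background

Let $\mathcal C$ be a channel on $k\ge1$ qubits, and put $d=2^k$ and $D=d^2$. Its Choi matrix is the $D\times D$ state $\Phi=(\mathcal C\otimes\mathcal I)(|\omega\rangle\langle\omega|)$, where $|\omega\rangle=d^{-1/2}\sum_j|j\rangle\otimes|j\rangle$. We call the two tensor factors the system and the ancilla. For all $d\times d$ matrices $M$ and $Q$,

$$
\operatorname{Tr}[M\,\mathcal C(Q^\top)]=d\operatorname{Tr}[\Phi(M\otimes Q)],
\qquad \operatorname{Tr}_{\rm sys}\Phi=\mathbb 1/d. \tag{1}
$$

The trace, Frobenius and operator norms are written $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We write $x_+=\max(x,0)$.

Let $\mathcal B$ consist of the $m=q(q+1)$ rank-one projections of $q+1$ mutually unbiased bases (MUBs) of $\mathbb C^q$. The three Pauli eigenbases are the case $q=2$. If $F$ is the swap on $\mathbb C^q\otimes\mathbb C^q$, then

$$
\sum_{B\in\mathcal B}B=(q+1)\mathbb 1,\qquad \sum_{B\in\mathcal B}B\otimes B=\mathbb 1+F. \tag{2}
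$$

The second identity is the 2-design property [15]. It holds because both sides have squared Frobenius norm $2m$, and their inner product is also $2m$. Multiplying it by $A\otimes\mathbb 1$ and tracing out the first factor gives

$$
\sum_{B\in\mathcal B}\operatorname{Tr}(AB)\,B=A+\operatorname{Tr}(A)\mathbb 1. \tag{3}
$$

## 3 Experimental procedures and the least-squares estimator

An experiment has $N$ independent rounds. In the *fixed* scheme every setting is used equally often. In the *random* scheme each round draws its setting uniformly.

In each scenario we split $\mathbb C^D$ into $n$ sites of dimension $q$, each with its own set $\mathcal B_j$ as in (2). We encode the setting and outcome of round $i$ in a *record* $P_i$, which belongs to

$$
\mathcal P=\{B_1\otimes\dots\otimes B_n:\ B_j\in\mathcal B_j\}.
$$

Let $\pi(P)=\frac1N\sum_i\Pr[P_i=P]$ be the distribution of the record of a uniformly chosen round. In both schemes the setting of such a round is uniform.

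**Scenario 1: ancilla-assisted QPT, Pauli measurements.** Each of the $2k$ qubits of $\Phi$ is measured in a Pauli basis, and $P$ is the observed projection. Here $(q,n)=(2,2k)$ and $\pi(P)=3^{-2k}\operatorname{Tr}(\Phi P)$.

**Scenario 2: direct QPT, Pauli measurements.** The input is $Q^\top$, where $Q$ is one of the $6^k$ products of Pauli eigenstates. The output is measured in one of the $3^k$ Pauli bases. If the projection $M$ is observed, the record is $P=M\otimes Q$. Again $(q,n)=(2,2k)$, and (1) gives $\pi(P)=6^{-k}3^{-k}2^k\operatorname{Tr}(\Phi P)$.

**Scenario 3: ancilla-assisted QPT, MUB measurements.** The state $\Phi$ is measured with the MUB POVM $\{P/(D+1)\}$. Here $(q,n)=(D,1)$ and $\pi(P)=\operatorname{Tr}(\Phi P)/(D+1)$.

**Scenario 4: direct QPT, MUB measurements.** The input is $Q^\top$ with $Q\in\mathcal B_2$. The output is measured with the POVM $\{M/(d+1):M\in\mathcal B_1\}$, and $P=M\otimes Q$. Here $(q,n)=(d,2)$, and (1) gives $\pi(P)=\frac1{d(d+1)}\cdot\frac d{d+1}\operatorname{Tr}(\Phi P)$.

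In all cases, therefore,

$$
\pi(P)=\frac{\operatorname{Tr}(\Phi P)}{(q+1)^n}. \tag{4}
$$

Let $N_P$ be the number of rounds with record $P$. The LS estimator is

$$
\hat\Phi_{LS}=\operatorname*{argmin}_{A=A^*}\ \sum_{P\in\mathcal P}\left(\frac{N_P}N-\frac{\operatorname{Tr}(AP)}{(q+1)^n}\right)^2. \tag{5}
$$

In [1], frequencies and probabilities are normalised per setting. This multiplies the objective by a constant and gives the same estimator.

**Proposition 1.** *In every scenario,*

$$
\hat\Phi_{LS}=\frac1N\sum_{i=1}^NX(P_i),\qquad X(B_1\otimes\dots\otimes B_n)=\bigotimes_{j=1}^n\big((q+1)B_j-\mathbb 1\big). \tag{6}
$$

*Moreover, $\operatorname{Tr}\hat\Phi_{LS}=1$ and $\sum_P\pi(P)X(P)=\Phi$.*

The proof is in Appendix A.

## 4 Projection methods

As in [1], a *PLS estimator* is computed in two steps. The first turns $\hat\Phi_{LS}$ into a state $\hat\Phi_{CP1}$, and the second turns that state into a Choi matrix $\hat\Phi_{PLS}$. Any procedures are allowed, provided that

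$$
\|\hat\Phi_{CP1}-\Phi\|_\infty\le2\|\hat\Phi_{LS}-\Phi\|_\infty, \tag{7}
$$

$$
\|\hat\Phi_{PLS}-\Phi\|_2\le\|\hat\Phi_{CP1}-\Phi\|_2. \tag{8}
$$

We prove the error bounds for this entire class, and we also verify (7) and (8) for the procedures proposed in [1].

*Step 1.* Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $\hat\Phi_{LS}$, and choose a threshold $\tau\ge0$. Put $a_i=\lambda_i+\tau$ if $\lambda_i>\tau$, and $a_i=0$ otherwise. The state $\hat\Phi_{CP1}$ has the eigenvectors of $\hat\Phi_{LS}$ and the following eigenvalues $\mu_i$.

- (a) If $\sum_ia_i\ge1$, then $\mu_i=(a_i-x)_+$, where $x\ge0$ makes the sum equal to one.
- (b) Otherwise, start from $\mu=a$ and raise the entries in order, each at most to $(\lambda_i+\tau)_+$, until the sum is one. This is possible because $\sum_i\lambda_i=1$.

The choice $\tau=0$ gives the Frobenius projection onto states. The default in [1] is the size of the most negative eigenvalue, $\tau=(-\lambda_D)_+$.

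*Step 2.* Apply Frobenius projections onto closed convex sets that contain all Choi matrices. This describes the exact projection computed by Dykstra's algorithm, alternating projections, and the hyperplane intersection algorithm of [1]. As in [1], the numerical error from stopping early and mixing with $\mathbb 1/D$ is separate from the statistical bounds.

**Lemma 1.** *Step 1 satisfies (7) whenever $0\le\tau\le\|\hat\Phi_{LS}-\Phi\|_\infty$, which includes both thresholds above. Any sequence of projections as in Step 2 satisfies (8), and so does its limit.*

The proof is in Appendix C.

## 5 Error bounds and sampling complexities

The following is [1, Theorem 1], with an improvement in its last sentence.

**Theorem 1.** *Let the Choi matrix $\Phi$ of a $k$-qubit channel have rank $r$. In each scenario, with fixed or random settings, every PLS estimator satisfies, for all $\epsilon\in(0,1)$,*

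$$
\Pr\big[\|\hat\Phi_{PLS}-\Phi\|_2\ge\epsilon\big]\le2^{2k}\exp\left(-\frac{3N\epsilon^2}8\,\frac{g(k)}{8r}\right), \tag{9}
$$

$$
\Pr\big[\|\hat\Phi_{PLS}-\Phi\|_1\ge\epsilon\big]\le2^{2k}\exp\left(-\frac{3N\epsilon^2}{32}\,\frac{g(k)}{8r^2}\right), \tag{10}
$$

*where*

$$
g(k)=\begin{cases}3^{-2k}&\text{in Scenarios 1 and 2},\\[2pt] \frac12\,2^{-2k}&\text{in Scenario 3},\\[2pt] \frac14\,2^{-2k}&\text{in Scenario 4}.\end{cases} \tag{11}
$$

*In Scenarios 1 and 2 the bounds also hold with the larger value $g(k)=\frac56\left(\frac2{15}\right)^k=\left(\frac65\right)^{k-1}3^{-2k}$.*

The proof is in Appendix D. Solving (9) for $N$ gives the sampling complexity.

**Corollary 1.** *For $\epsilon,\eta\in(0,1)$, the Frobenius error is below $\epsilon$ with probability at least $1-\eta$ as soon as*

$$
N\ge\frac{64\,r}{3g(k)\epsilon^2}\ln\frac{d^2}\eta .
$$

*Up to the logarithm, this threshold is $\mathcal O(rd^{2.91}/\epsilon^2)$ in Scenarios 1 and 2, and $\mathcal O(rd^2/\epsilon^2)$ in Scenarios 3 and 4. For the trace norm, $4r$ times as many samples suffice.*

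One can also project $\hat\Phi_{LS}$ onto the Choi matrices in a single step, as in [5]. The bound for this estimator in [1, Theorem 5] does not improve with low rank. In fact the intermediate state is not needed to obtain rank dependence.

**Proposition 2.** *The Frobenius projection $\hat\Phi_{\rm dir}$ of $\hat\Phi_{LS}$ onto the set of Choi matrices satisfies*

$$
\|\hat\Phi_{\rm dir}-\Phi\|_2\le2\sqrt r\,\|\hat\Phi_{LS}-\Phi\|_\infty .
$$

*It also obeys all the bounds of Theorem 1.*

The proof is in Appendix E.

## 6 Conclusions and outlook

The error bounds for PLS process tomography use only two facts about the experiment: the rounds are independent, and a uniformly chosen round has the distribution (4). The swap identity (2) then supplies the estimator, its mean and its variance in all four scenarios.

The second-moment bound $(15/2)^k$ is attained by the channel that resets every qubit to $|0\rangle$. A better Pauli exponent for all channels would therefore need more than a sharper estimate of this moment. That channel has rank $d$, and we leave open the best rate of PLS for channels of bounded rank. We have not revisited the confidence regions or the numerical algorithms of [1].

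## References

1. T. Surawy-Stepney, J. Kahn, R. Kueng and M. Guţă, "Projected least-squares quantum process tomography", Quantum **6**, 844 (2022). arXiv:2107.01060.
2. M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, "Fast state tomography with optimal error bounds", J. Phys. A **53**, 204001 (2020).
3. I. L. Chuang and M. A. Nielsen, "Prescription for experimental determination of the dynamics of a quantum black box", J. Mod. Opt. **44**, 2455 (1997).
4. J. F. Poyatos, J. I. Cirac and P. Zoller, "Complete characterization of a quantum process: the two-bit quantum gate", Phys. Rev. Lett. **78**, 390 (1997).
5. G. C. Knee, E. Bolduc, J. Leach and E. M. Gauger, "Quantum process tomography via completely positive and trace-preserving projection", Phys. Rev. A **98**, 062336 (2018).
6. H.-Y. Huang, R. Kueng and J. Preskill, "Predicting many properties of a quantum system from very few measurements", Nat. Phys. **16**, 1050 (2020).
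7. J. Kunjummen, M. C. Tran, D. Carney and J. M. Taylor, "Shadow process tomography of quantum channels", arXiv:2110.03629.
8. R. Levy, D. Luo and B. K. Clark, "Classical shadows for quantum process tomography on near-term quantum computers", arXiv:2110.02965.
9. A. Oufkir, "Sample-optimal quantum process tomography with non-adaptive incoherent measurements", arXiv:2301.12925.
10. A. Afham, S. Sen and M. Tomamichel, "Fast and sure-ious quantum process tomography", arXiv:2609.39941.
11. L. Zambrano, "Quantum tomography for non-iid sources", arXiv:2602.22057.
12. H. Mättig-Vásquez, A. Delgado and L. Pereira, "Rigorous quantum state tomography for distributed quantum computing", arXiv:2604.09775.
13. H. Zhao, "Minimax quantum state tomography with periodic Clifford measurements", arXiv:2610.00210.
14. A. Elben, B. Vermersch, C. F. Roos and P. Zoller, "Statistical correlations between locally randomized measurements: a toolbox for probing entanglement in many-body quantum states", Phys. Rev. A **99**, 052323 (2019).
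15. A. Klappenecker and M. Rötteler, "Mutually unbiased bases are complex projective 2-designs", Proc. IEEE ISIT, 1740 (2005).
16. J. A. Tropp, "User-friendly tail bounds for sums of random matrices", Found. Comput. Math. **12**, 389 (2012).
17. V. Koltchinskii, K. Lounici and A. B. Tsybakov, "Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion", Ann. Statist. **39**, 2302 (2011).

# Appendix

## A Form of the LS estimator

*Proof of Proposition 1.* This is the usual site-by-site inversion [2, 12]. The normal equations of (5) are

$$
\mathcal M(A)=\frac1N\sum_iP_i,\qquad\text{where}\quad\mathcal M(A)=\frac1{(q+1)^n}\sum_{P\in\mathcal P}\operatorname{Tr}(AP)\,P .
$$

By (3), $\mathcal M$ is the $n$-th tensor power of the map $A\mapsto(A+\operatorname{Tr}(A)\mathbb 1)/(q+1)$. This map is invertible and sends the trace-one matrix $(q+1)B-\mathbb 1$ to $B$. Hence $\mathcal M^{-1}(P)=X(P)$, which gives (6) and the unit trace. Finally, (4) says that $\sum_P\pi(P)P=\mathcal M(\Phi)$. Applying $\mathcal M^{-1}$ gives the last claim. ∎

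## B Concentration of the LS estimator

We use one external result, the matrix Laplace-transform bound that underlies the matrix Chernoff inequality.

**Theorem 2** (Tropp [16, Corollary 3.9]). *Let $Z_1,\dots,Z_N$ be independent, bounded, random Hermitian $D\times D$ matrices. For all $\theta>0$ and $t\in\mathbb R$,*

$$
\Pr\Big[\lambda_{\max}\Big(\frac1N\sum_iZ_i\Big)\ge t\Big]\le D\,e^{-N\theta t}\,\Big\|\frac1N\sum_i\mathbb E\,e^{\theta Z_i}\Big\|_\infty^N. \tag{12}
$$

The summands need not be centred or identically distributed. We take $Z_i=X(P_i)-\Phi$, whose average is $\hat\Phi_{LS}-\Phi$. In both schemes the matrix on the right of (12) is then $\mathbb E\,e^{\theta Z}$, where

$$
Z=X(P)-\Phi,\qquad P\sim\pi .
$$

By Proposition 1, $\mathbb EZ=0$.

### B.1 The variance

**Lemma 2.** *We have $\|Z\|_\infty\le D$ and $\mathbb EZ^2\le v\mathbb 1$, where*

$$
v=\begin{cases}(15/2)^k&\text{in Scenarios 1 and 2},\\ 2D-2&\text{in Scenario 3},\\ 5D/2&\text{in Scenario 4}.\end{cases}
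$$

*Proof.* Each factor of $X(P)$ has eigenvalues $q$ and $-1$. Since $q^n=D$, the spectrum of $X(P)$ lies in $[-D/2,D]$. Together with $0\le\Phi\le\mathbb 1$, this gives $\|Z\|_\infty\le D$.

Put $V=\mathbb E\,X(P)^2$, so that $\mathbb EZ^2=V-\Phi^2\le V$. Since $((q+1)B-\mathbb 1)^2=\mathbb 1+(q^2-1)B$, the identities (2) give

$$
W_j:=\frac1{q+1}\sum_{B\in\mathcal B_j}B\otimes\big((q+1)B-\mathbb 1\big)^2=q\mathbb 1+(q-1)F_j,
$$

where $F_j$ swaps two copies of site $j$. By (4), every state $\sigma$ satisfies

$$
\operatorname{Tr}(\sigma V)=\sum_{P\in\mathcal P}\frac{\operatorname{Tr}(\Phi P)\operatorname{Tr}(\sigma X(P)^2)}{(q+1)^n}=\operatorname{Tr}\big[(\Phi\otimes\sigma)\,W_1\cdots W_n\big]. \tag{13}
$$

The $W_j$ commute, and $0\le W_j\le(2q-1)\mathbb 1$.

In Scenarios 1, 2 and 4, half of the sites form the system. Bound their $W_j$ by $2q-1$. What remains of (13) involves only the ancilla marginal of $\Phi$, which is $(\mathbb 1/q)^{\otimes n/2}$ by (1). Tracing one copy of a site against $\mathbb 1/q$ turns $F_j$ into the scalar $1/q$. Therefore

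$$
\operatorname{Tr}(\sigma V)\le\Big[(2q-1)\Big(q+1-\frac1q\Big)\Big]^{n/2}.
$$

For $(q,n)=(2,2k)$ this equals $(15/2)^k$. For $(q,n)=(d,2)$ it is at most $2d^2+d\le5D/2$.

In Scenario 3 there is one site, and (13) reads $V=D\mathbb 1+(D-1)\Phi$. The function $D+(D-1)x-x^2$ increases on $[0,1]$, so $V-\Phi^2\le(2D-2)\mathbb 1$. ∎

### B.2 The tail bound

**Proposition 3.** *For $0<t\le3/8$ and each value of $g(k)$ in Theorem 1,*

$$
p:=\Pr\big[\|\hat\Phi_{LS}-\Phi\|_\infty\ge t\big]\le D\exp\Big(-\frac38Ng(k)t^2\Big).
$$

*Proof.* We follow Bernstein's usual calculation. Put $w=v+D/8$ and $\theta=t/w$, so that $1-\theta D/3\ge v/w$. Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$,

$$
e^x\le1+x+\frac{x^2}{2(1-\theta D/3)}\le1+x+\frac w{2v}x^2\qquad\text{for }|x|\le\theta D .
$$

Lemma 2 and $\mathbb EZ=0$ now give $\|\mathbb E\,e^{\pm\theta Z}\|_\infty\le1+\theta^2w/2\le e^{\theta^2w/2}$. Applying (12) to $(Z_i)$ and to $(-Z_i)$ yields

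$$
p\le2D\exp\Big(-\frac{Nt^2}{2w}\Big). \tag{14}
$$

The two ends of the spectrum produce the prefactor $2D$, whereas [1] states its bounds with $D$. To remove the factor two, let $\alpha=2k/(2k+1)$, so that $(2D)^\alpha=D$. Since $p\le1$,

$$
p\le p^\alpha\le D\exp\Big(-\frac{\alpha Nt^2}{2w}\Big).
$$

It remains to check that $g(k)w\le4\alpha/3$. The right side is $8/9$ for $k=1$ and at least $16/15$ for $k\ge2$.

- In Scenarios 1 and 2, the larger value of $g$ gives $gw=\frac56\big(1+\frac18(\frac8{15})^k\big)\le\frac89$.
- In Scenario 3, $gw=\frac{17}{16}-\frac1D$. This is $\frac{13}{16}<\frac89$ for $k=1$, and is always below $\frac{16}{15}$.
- In Scenario 4, $gw=\frac{21}{32}<\frac89$. ∎

## C Properties of the two-step projection

*Proof of Lemma 1.* The argument for Step 1 condenses that of [1, Lemma 2]. Let $\delta=\|\hat\Phi_{LS}-\Phi\|_\infty$, and let $(p_i)$ be the diagonal of $\Phi$ in the eigenbasis of $\hat\Phi_{LS}$. This is a probability vector with $|p_i-\lambda_i|\le\delta$. In particular $\lambda_i\ge-\delta$, so $(-\lambda_D)_+\le\delta$. By the triangle inequality, (7) follows once we show that $|\mu_i-\lambda_i|\le\delta$ for all $i$.

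In both (a) and (b) we have $\mu_i\le(\lambda_i+\tau)_+\le\lambda_i+\delta$. Suppose that $\mu_j<\lambda_j-\delta$ for some $j$. Then $\lambda_j>\tau$, so $a_j=\lambda_j+\tau$ has been lowered by more than $\tau+\delta$. We are thus in case (a) with $x>\tau+\delta$. It follows that $\mu_i\le(\lambda_i-\delta)_+\le p_i$ for all $i$, while $\mu_j<p_j$. This is impossible because both vectors sum to one.

For Step 2, let $A'$ be the Frobenius projection of a Hermitian matrix $A$ onto a closed convex set containing $\Phi$. Moving from $A'$ towards $\Phi$ cannot decrease the distance to $A$, so $\operatorname{Tr}[(A-A')(\Phi-A')]\le0$. Equivalently,

$$
\|A'-\Phi\|_2^2\le\operatorname{Tr}\big[(A-\Phi)(A'-\Phi)\big]. \tag{15}
$$

The Cauchy–Schwarz inequality gives $\|A'-\Phi\|_2\le\|A-\Phi\|_2$. This is preserved under composition and limits. ∎

## D Proof of Theorem 1

As in [1, 2], the rank enters through a count of eigenvalues. For any state $\sigma$, the quadratic form of $\sigma-\Phi$ is non-negative on $\ker\Phi$, which has codimension $r$. So $\sigma-\Phi$ has at most $r$ negative eigenvalues. Its trace is zero, so its trace norm is twice the sum of their absolute values. Hence

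$$
\|\sigma-\Phi\|_1\le2r\|\sigma-\Phi\|_\infty,\qquad\|\sigma-\Phi\|_1\le2\sqrt r\,\|\sigma-\Phi\|_2. \tag{16}
$$

Let $\delta=\|\hat\Phi_{LS}-\Phi\|_\infty$ and $\Delta=\hat\Phi_{CP1}-\Phi$. Using (8), Hölder's inequality, (16) and (7) in turn,

$$
\|\hat\Phi_{PLS}-\Phi\|_2^2\le\|\Delta\|_2^2\le\|\Delta\|_1\|\Delta\|_\infty\le2r\|\Delta\|_\infty^2\le8r\delta^2. \tag{17}
$$

The second inequality in (16) then gives $\|\hat\Phi_{PLS}-\Phi\|_1^2\le32r^2\delta^2$.

The events in (9) and (10) therefore force $\delta\ge t$, with $t^2=\epsilon^2/(8r)$ and $t^2=\epsilon^2/(32r^2)$ respectively. In both cases $t<1/\sqrt8<3/8$, so Proposition 3 gives (9) and (10). ∎

## E Error bounds for the direct projection

*Proof of Proposition 2.* We use the basic-inequality argument of low-rank estimation (see, for example, [17]), with positivity in place of a trace-norm penalty. Put $\Delta=\hat\Phi_{\rm dir}-\Phi$ and $\delta=\|\hat\Phi_{LS}-\Phi\|_\infty$. By (15), Hölder's inequality and (16),

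$$
\|\Delta\|_2^2\le\operatorname{Tr}\big[(\hat\Phi_{LS}-\Phi)\Delta\big]\le\delta\|\Delta\|_1\le2\sqrt r\,\delta\|\Delta\|_2 .
$$

Thus $\|\Delta\|_2^2\le4r\delta^2$. This is stronger than (17), and the rest of Appendix D applies unchanged. ∎
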